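# With Its Original Switching Rule, Bertsekas's Combined Assignment Algorithm Has Worst Case Complexity Θ(N⁴)

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1979 Bertsekas proposed an assignment algorithm that raises prices by bidding and passes to the Hungarian method when a counter exceeds a threshold $\tau$. He used $\tau=0.1N$ and stated a worst case bound of $O(N^3)$. We show that this bound is false for the switching rule as described. For dense $N\times N$ problems with integer weights in $[0,R]$, where $R\ge N$ and $\tau\ge2$, the worst case complexity is $\Theta(N^2\min\{R,\tau N\})$, however ties are broken. For $\tau=0.1N$ and $R\ge N^2$ this is $\Theta(N^4)$.

When ties are broken by least index, two further examples show that the fourth power is stable. One survives, with high probability, a random renumbering of the nodes and any reordering of the bidders within later cycles. The other survives every perturbation of the weights of relative size $N^{-3}$, given the original bidding order and exact arithmetic. In that example the algorithm itself creates $\Theta(N^2)$ exact ties from data in general position.

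## 1. Introduction

The algorithm of Bertsekas [1] lets an unassigned source take its most profitable sink and raise the price of that sink as far as complementary slackness permits. When the source has several equally good sinks, a labeling procedure either finds an augmenting path or raises a group of prices together. In its pure form the method needs $O(N^3+RN^2)$ operations for integer weights in $[0,R]$.

The form recommended in [1] monitors progress with a counter, and changes over to the Hungarian method [2], [3] when the counter exceeds $0.1N$. This two-phase design was taken up in the widely used code of Jonker and Volgenant [4], and the group price rise has recently been developed into a family of cooperative auctions [5].

The worst case result stated in [1] for the combined form is $O(N^3)$, so that its speed on random problems would come at no risk relative to the Hungarian method. The proof is left as an exercise. Our purpose is to determine the true worst case, which is $\Theta(N^4)$. More generally, we show in Section 3 that for threshold $\tau\ge 2$ and range $R\ge N$ it is

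$$\Theta\big(N^2\min\{R,\tau N\}\big) \tag{1}$$

under every tie-breaking rule. Thus with $\tau=0.1N$ the switch does not improve on the bound for the pure form until $R$ exceeds the order of $N^2$.

The closest earlier examples are the *price wars*, in which a few sources make many small bids for fewer sinks (see [5, Section 2]). They account for the dependence of bidding methods on $R$, and our first example is a price war between two large blocks. A war fought with single bids costs only $O(N^3)$ before the counter stops it. To go higher, many more than $N$ iterations must each label many sources. We know of no earlier lower bound above $N^3$ for the combined algorithm.

The first example has many identical rows and a carefully chosen order of sources, so one might expect randomization to remove the difficulty. Most of the paper concerns this question, for ties broken by least index.

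Section 4 gives a problem that remains hard, with high probability, after random renumbering. This holds even if the bidders in each cycle after the first are ordered with full knowledge of the data.

Section 5 gives a problem that remains hard, in the original order and in exact arithmetic, after all its weights are perturbed. This is the least expected of the results, because labeling takes place only when two profits are exactly equal. We arrange for the algorithm to add the same weights in two different orders, so that the ties hold identically in the data. It follows that the smoothed complexity, in the sense of Spielman and Teng [6], is $\Theta(N^4)$ for weights in $[0,1]$ and noise bounded by $N^{-3}$.

The cubic bound is easily restored by changing the counter. Section 6 does this and shows that no choice of switching time does better.

Our results concern the rule printed in the 1979 report; we have not seen the original code. They do not apply to the code of [4], and they do not contradict the experiments of [1]. We leave open whether the fourth power survives random renumbering and random perturbation applied together.

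## 2. The Combined Form of the Algorithm

There are $N$ sources and $N$ sinks, and every pair $(i,j)$ is a link with weight $a_{ij}$. We seek a complete assignment of maximum weight. Given prices $p_j$, the *profit* of source $i$ at sink $j$ is $a_{ij}-p_j$. Let $m_i$ be the largest profit of $i$. The *slack* of $(i,j)$ is $m_i-(a_{ij}-p_j)$, and $j$ is *tight* for $i$ if this slack is zero. Every assigned source holds a tight sink at all times.

An iteration takes an unassigned source $\bar i$, the *bidder*, and chooses a tight sink $\bar j$.

**Case 1** ($\bar j$ is the only tight sink, or is unassigned). The price of $\bar j$ rises by the difference between the bidder's best and second best profits. The bidder takes $\bar j$, displacing its holder if it has one.

**Case 2** (otherwise). A search is made from $\bar i$, going from sources to their tight sinks other than $\bar j$, and from sinks to their holders. If it reaches an unassigned sink, the assignment is augmented along the path found and no price changes.

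If it does not, let $I$ be the set of sources reached, including $\bar i$, and let $J$ consist of $\bar j$ and the sinks reached. Then $|J|=|I|$. All prices in $J$ rise by the least slack of a link from $I$ to a sink outside $J$. The bidder takes $\bar j$ and displaces its holder. We call this outcome a *group rise of size* $|I|$. It is Case 2, Step 3 of [1].

An *augmentation* is any iteration that enlarges the assignment. As in [1], we count the sources *scanned*: one in Case 1, and each source whose row is examined in a search. A scan takes $\Theta(N)$ operations, and the running time is $\Theta(N)$ times the number of scans.

The combined algorithm [1, Section 4] starts with zero prices and the empty assignment, and proceeds in *cycles*. In the first cycle all sources bid, in order of index. In each later cycle the sources displaced during the preceding cycle bid, in order of displacement. At the end of the first cycle only, each unassigned sink $j$ has its price reset to

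$$\max\{a_{ij}-m_i \mid i \text{ assigned}\}. \tag{2}$$

A counter starts at zero. It gains one for each cycle without an augmentation. It also gains one for each cycle containing more than four group rises of size greater than ten. When the counter exceeds $\tau$, the Hungarian method completes the assignment, using at most $N$ scans per augmentation. Taking $\tau=\infty$ gives the pure form.

The choice of $\bar j$ and the order of the search are left open, and a *run* is an execution with any such choices. A run follows the *least index rule* if, whenever all tight sinks of the bidder are assigned, $\bar j$ is the one of least index.

**Proposition 1:** Every run makes $O((\tau+1)N^2)$ scans, for arbitrary real weights. For integer weights in $[0,R]$, every run also makes $O(N^2+RN)$ scans.

**Proof:** There are $N$ augmentations, including those of the Hungarian method, and together they make at most $N^2$ scans. We count the scans in the other iterations.

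At most $\tau+1$ cycles advance the counter, and each has at most $N$ iterations of at most $N$ scans. Every other cycle contains an augmentation, so there are at most $N$ of them. In each of these, the iterations that do not augment make at most $4N+10N$ scans. This gives the first bound.

The second is the estimate of [1]. Unassigned sinks have prices in $[-R,0]$. While one of them remains, complementary slackness keeps every price at most $R$. An iteration that scans $n$ sources without augmenting raises $n$ prices by at least one each. Such iterations therefore make at most $2RN$ scans in all. Q.E.D.

Our examples will be described by a *core* with $n$ sources and $n'<n$ sinks. For $N>n$ we complete the core to an $N\times N$ problem as follows. We add $n-n'+1$ *spare* sinks and one *guard* source with weight 3 for each of them. We also add $N-n-1$ separate pairs, each consisting of a source and a sink joined with weight 3. The new nodes are numbered last, and all unspecified weights are zero.

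Two observations will be used throughout.

(a) The counter gains at most two per cycle. Hence the switch cannot interrupt the first $\lfloor\tau/2\rfloor$ cycles.

(b) Suppose every weight is changed by at most $\epsilon\le\frac12$. As long as no core source takes or reaches a new sink, the new sources do not affect the core, and a new sink offers a core source a profit of at most $3\epsilon$.

To see (b), note that prices are nonnegative during the first cycle. Each new source therefore takes one of its sinks of nominal weight 3 by Case 1, wherever it stands in that cycle, and is not displaced. The guard's profit is at most $3+\epsilon$, so (2) leaves every spare sink with price at least $-2\epsilon$.

## 3. The Worst Case Complexity

A cycle can contain $\Theta(N)$ group rises of size $\Theta(N)$, and the counter gains at most two for all of them. The following example makes this happen in every cycle.

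**Example 1:** Let $k=\lfloor (N-1)/4\rfloor$. The core has two blocks $U,V$ of $k$ sinks each, and $4k$ sources. Odd-numbered sources have weight $R$ on $U$ and $R-1$ on $V$. Even-numbered sources have weight $R$ on $V$ and $R-1$ on $U$.

**Proposition 2:** Let $R\ge N\ge9$ and $\tau\ge2$. Every run on Example 1 makes at least

$$k\min\{R-1,\ 2k\lfloor\tau/2\rfloor\}$$

scans. Consequently the worst case complexity for integer weights in $[0,R]$ is given by (1), under every tie-breaking rule.

**Proof:** Call the block on which a source has weight $R$ its own block. Each of the first $2k$ bidders is tight exactly on its own block, which has at least two sinks and contains an unassigned one. Whether Case 1 or Case 2 applies, one more sink of that block becomes assigned and no price changes. So both blocks are filled at price zero by their own sources.

We claim that, for $t\le R-1$ and until the switch, the $t$-th subsequent iteration in the core is a group rise of size $k$. It sets all prices of $U$ to $t$ if $t$ is odd, and all prices of $V$ to $t$ if $t$ is even.

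For $t=1$ the bidder is odd, with profit $R$ on $U$ and $R-1$ on $V$. For $t\ge2$, by induction, a bidder of the parity of $t$ has profit $R-t+2$ on its own block and $R-t>0$ on the other. By (b), all its other profits are at most zero. The holders of its own block have the same row as the bidder. Hence, for every choice of $\bar j$, the search reaches exactly the $k-1$ holders of the other sinks of that block, and the price of the block becomes $t$.

The displaced source has the parity of the bidder. Every cycle therefore contains $2k$ of these iterations, and the parities continue to alternate. This proves the claim. The count follows from (a), and (1) follows with Proposition 1. Q.E.D.

For $\tau=0.1N$ and $R=N^2$ there are at least $(1/160-o(1))N^3$ scans. The Hungarian method alone never needs more than $N^2$.

## 4. Other Orderings of the Sources

Example 1 depends on strict alternation, since two consecutive bidders of the same parity end the war. We now separate the blocks by a long chain. Each bid moves a boundary one step along the chain, and the war continues while the boundary stays away from both ends. Since each side has the same number of turns per cycle, the boundary cannot get there.

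**Example 2:** Let $k=\lfloor N/26\rfloor$, $\ell=5k$ and $W=R-1$. There are classes of sinks $C_0,\dots,C_\ell$. The end classes have $3k$ sinks each, and the others have two each.

There are $4k$ *left* sources with home $C_0$, $4k$ *right* sources with home $C_\ell$, and two sources with home $C_t$ for each $0<t<\ell$. Each of these sources has weight $W$ on its home class and $W-1$ on the adjacent classes.

Each left or right source also has a private sink, for which its weight is $W+1$. One further source, its *blocker*, has weight $W+1$ for that sink. The core thus has $26k-2$ sources and $24k-2$ sinks.

Call a numbering *good* if the following conditions hold.

1. On each side, between $1$ and $3k$ of the $4k$ sources come after their blockers.
2. The least index in $C_0\cup C_1$ belongs to $C_0$, and the least index in $C_\ell\cup C_{\ell-1}$ belongs to $C_\ell$.

**Proposition 3:** Let $R\ge N\ge 26$ and $\tau\ge4$. A uniformly random numbering of the sources and sinks of Example 2 is good with probability $1-O(1/N)$. For a good numbering, every run that follows the least index rule makes $\Omega(N\min\{R,\tau N\})$ scans. This remains true if the bidders within each cycle after the first are reordered arbitrarily.

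**Proof:** On each side, the number of sources that follow their blockers is binomial with parameters $4k$ and $\frac12$. Condition 1 therefore fails with probability at most $2(2^{-4k}+e^{-k/2})$. Condition 2 fails with probability at most $4/(3k+2)$.

Fix a good numbering and consider the first cycle. Each blocker takes its private sink and raises the price to $W+1$, after which that sink offers no positive profit to anyone. A left or right source that precedes its blocker takes the private sink, is displaced, and waits for the second cycle.

Every other source with a home is tight exactly on its home class, which still has an unassigned sink by condition 1. It is assigned within that class with no change of price. At the end of the cycle the inner classes are full, and each end class has a holder with profit $W$. So (2) leaves all class prices at zero.

In the second cycle, the waiting sources on each side first fill their end class in the same way. Then $k$ sources are left over on each side. We call an iteration by a left or right source whose home is full a *left step* or a *right step*.

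We show by induction that every class is held only by sources whose home it is, and that all sinks of $C_t$ have a common price $p(C_t)$. We also show that the differences $\Delta_t=p(C_{t-1})-p(C_t)$ have the form

$$(\Delta_1,\dots,\Delta_\ell)=(\underbrace{1,\dots,1}_{A},\,0,\dots,0,\,\underbrace{-1,\dots,-1}_{B}),\qquad A,B\le4k. \tag{3}$$

A source with home $C_t$ has slack $1-\Delta_{t+1}$ to $C_{t+1}$ and slack $1+\Delta_t$ to $C_{t-1}$. In a left step the bidder is therefore tight on $C_0$ or on $C_0\cup C_1$, and condition 2 gives $\bar j\in C_0$. The search covers exactly $C_0,\dots,C_A$, which are full. Their prices rise by $1-\Delta_{A+1}\in\{1,2\}$, and a left source is displaced. The only change in (3) is that $\Delta_{A+1}$ becomes $1$. A right step is symmetric.

Here we have ignored the sinks that offer no positive profit. This is legitimate for the first $\lfloor R/2\rfloor-1$ steps, because after $t$ steps all class prices are at most $2t<W$.

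It remains to bound $A$ and $B$. Let $u$ be the number of left steps minus the number of right steps so far. Each cycle after the first has $k$ steps of each kind, so $|u|\le k$ at all times, in any order. During the first $\ell$ steps, $A-B=u$. Let $u_0$ be the value of $u$ after these steps. From then on $A+B=\ell$ and $A-B=2u-u_0$. In both cases $|A-B|\le3k$ and $A+B\le5k$, which gives $A,B\le4k$.

Every step scans at least $3k$ sources. By (a), there are at least $\min\{\lfloor R/2\rfloor-1,\ 2k(\lfloor\tau/2\rfloor-1)\}$ steps. Q.E.D.

## 5. Perturbations of the Weights

We return to the bidding order of Section 2 and allow real weights, with exact arithmetic. The ties in Examples 1 and 2 come from equal entries, which a perturbation destroys. We need ties that no perturbation can destroy.

The idea is to let two prices circulate around the same loop of sinks, half a turn apart. Suppose the two halves of the loop add $P$ and $Q$ to a price. After a full turn one price has gained $P+Q$ and the other $Q+P$, so their difference is restored exactly. We use the first cycle to give this difference the value that produces a tie. We then let $\Theta(N)$ such loops share one long path of tight links.

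**Example 3:** Let $N\ge29$, let $T\ge4$ be an integer, and put

$$k=\lfloor (N-9)/10\rfloor,\quad E=NT,\quad D=3E,\quad K=20E,\quad W=2TK=40NT^2 .$$

The core has $5k+4$ sinks. Their *standard order* is

$$z',\ z,\ g_1,\dots,g_k,\ e_0,\ (d_1,f_1,e_1,c_1),\ \dots,\ (d_k,f_k,e_k,c_k),\ d_{k+1}.$$

Each sink is the *home* of two sources, called its *odd* and its *even* source. A source is specified by a *rule* of the form $\min_v\{p(v)+r_v\}$. It has weight $W$ for its home, weight $W-r_v$ for each sink $v$ named in its rule, and weight zero elsewhere. The rules are as follows.

| Home | Odd source | Even source |
|---|---|---|
| $z'$ | $p(z)+K$ | $p(z)+K$ |
| $z$ | $p(z')$ | $p(z')$ |
| $g_1$ | $p(z)$ | $p(d_1)+K$ |
| $g_i$, $2\le i\le k$ | $p(z)$ | $p(g_{i-1})$ |
| $e_0$ | $p(z)$ | $p(g_k)$ |
| $d_i$, $1\le i\le k$ | $p(f_i)+K$ | $p(z)$ |
| $f_i$, $1\le i\le k$ | $p(z)$ | $p(e_i)+\theta_i$ |
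| $e_i$, $1\le i\le k$ | $p(c_i)+\eta_i$ | $\min\{p(g_k),\ p(d_{i+1})+K\}$ |
| $c_i$, $1\le i\le k$ | $p(z)$ | $p(e_{i-1})$ |
| $d_{k+1}$ | $p(z)+D$ | $p(z)$ |

Here $\theta_1=2D-k$ and $\eta_1=2K-2D$, while $\theta_i=11i$ and $\eta_i=2K$ for $i\ge2$. All weights are integers in $[0,W]$.

The even sources are numbered first, with their homes in the order

$$z',\ z,\ g_1,\dots,g_k,\ d_1,\dots,d_{k+1},\ e_0,\dots,e_k,\ f_1,\dots,f_k,\ c_1,\dots,c_k . \tag{4}$$

The odd sources follow, with their homes in standard order. The sinks are numbered so that $e_1,\dots,e_k$ have smaller indices than $g_k$.

**Proposition 4:** Let $4\le T\le\tau/2$. Change each of the $N^2$ weights of Example 3 by an arbitrary real amount of absolute value at most $\frac12$. On the resulting problem, every run that follows the least index rule makes at least $k\lfloor T/4\rfloor$ group rises of size $k+1$. It therefore takes $\Omega(N^3T)$ operations.

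**Proof:** From now on, the constant $r_v$ in a rule means the actual difference between the source's weights for its home and for $v$. It is within 1 of the listed constant. The value of the rule is the source's *offer*.

Suppose the links of nominal weight zero can be ignored. If the offer exceeds the price of the home, then the home is the only tight sink, and Case 1 sets its price to the offer.

We first define a sequence of prices and compute it. We then verify that the algorithm produces it.

*Step 1 (The intended sequence).* Start from zero prices and perform *passes* $s=0,1,\dots,T$. Pass 0 visits the sinks in the order (4), and later passes visit them in standard order. In pass $s$, each sink in turn has its price set to the offer of its source with the parity of $s$. There are two exceptions, both concerning the turn of $e_i$ with $1\le i\le k$.

- If $s>0$ is even, $p(e_i)$ is set to the second term of its rule, the one containing $d_{i+1}$.
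- If $s>0$ is a multiple of 4, the prices of $g_1,\dots,g_k$ also change at that turn, by the same amount as $p(e_i)$.

These extra changes influence no other price in the sequence. Indeed, $e_0$ has already had its turn, and the $g_i$ are reset from $z$ in the next pass.

Let $H$ be the price of $g_k$ in pass 0, so $|H-K|\le k$. For $0\le i\le k$, let $\rho_i\in[-1,1]$ be the constant attached to $g_k$ in the even rule of $e_i$. Write $y^i_n$ for the price of $e_i$ after pass $2n$, and $x^i_n$ for its price after pass $2n-1$.

In pass 0 the sinks $d_i$ are priced near $K$ before the $e_i$ have their turns. The first term of each minimum is then the smaller, and $y^i_0=H+\rho_i$. We define $x^i_0=y^i_0$.

For $1\le i\le k$, the value $y^{i-1}_n$ is read by $c_i$ in pass $2n$ and reaches $e_i$ in pass $2n+1$. The value $x^i_n$ is read by $f_i$ in pass $2n$; for $n=0$ this is because $f_i$ follows $e_i$ in (4). It reaches $d_i$ in pass $2n+1$ and $e_{i-1}$ in pass $2n+2$, by way of $g_1,\dots,g_k$ when $i=1$. Hence

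$$x^i_{n+1}=y^{i-1}_n+P_i,\qquad y^{i-1}_{n+1}=x^i_n+Q_i, \tag{5}$$

where $P_i$ and $Q_i$ are the sums of the constants along these two routes. They do not depend on $n$, and

$$|P_i-\eta_i|\le2,\qquad |Q_i-2K-\theta_i|\le\begin{cases}k+3,& i=1,\\ 3,& i\ge2.\end{cases}$$

We call the two routes together *loop* $i$, and put $L_i=P_i+Q_i$. Then $L_1\le4K+5$, and $|L_i-4K-11i|\le5$ for $i\ge2$. In particular,

$$L_1<L_2<\dots<L_k. \tag{6}$$

Given $q\ge0$, write $\lambda_i=H+qL_i$. Solving (5) gives

$$x^i_{2q}=\lambda_i+\rho_i,\qquad y^{i-1}_{2q}=\lambda_i+\rho_{i-1}, \tag{7}$$

$$x^i_{2q+1}=\lambda_i+\rho_{i-1}+P_i,\qquad y^{i-1}_{2q+1}=\lambda_i+\rho_i+Q_i . \tag{8}$$

Now consider pass $4q$ with $q\ge1$. At the turn of $e_i$, its price changes by $\delta_i=y^i_{2q}-x^i_{2q}$. For $i<k$, (6) and (7) give $\delta_i=\lambda_{i+1}-\lambda_i>0$. Just before the turn of $e_1$ we have $p(g_k)=y^0_{2q}-\rho_0=\lambda_1$. It follows that $p(g_k)=\lambda_i$ just before the turn of $e_i$. At that moment, by (7),

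$$p(e_i)=p(g_k)+\rho_i . \tag{9}$$

This is the required tie. It holds exactly, for every perturbation.

*Step 2 (Magnitudes).* Put $\Lambda_s=(s+1)K$, and write $\alpha\approx\beta$ for $|\alpha-\beta|\le E$. We compare each price with the value obtained by keeping only the multiples of $K$ and $D$ in the constants.

One turn of a loop contributes an error of at most $11k+5$. A price carried by a loop therefore has error at most $k+1+(T/4+1)(11k+5)\le E$. A price derived from $z$ has error at most $2T+k+4\le E$. This second bound includes the prices of the $g_i$ after the last extra change in a pass, which are determined by $y^k_n$.

Reading the multiples of $K$ and $D$ from the table, we find for $n\ge1$

$$x^k_n\approx\Lambda_{2n},\qquad y^k_n\approx\Lambda_{2n}+D,\qquad y^i_n\approx\Lambda_{2n}\quad(1\le i<k). \tag{10}$$

Since $D=3E$, it follows that $y^k_n>x^k_n$, so $\delta_k>0$ as well. We also find

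$$p(g_k)\approx\Lambda_s+2D\quad\text{after its turn in a pass } s\equiv2 \pmod 4. \tag{11}$$

The multiple of $D$ in each of the approximations lies between $-2D$ and $2D$. The intermediate prices of the $g_i$ lie between their first and last values in the pass, since all $\delta_i$ are positive. Hence we have the following.

(M) Every price set in pass $s$ is within $7E$ of $\Lambda_s$, except that in an odd pass the prices of $e_1,\dots,e_k$ are set within $7E$ of $\Lambda_{s+1}$.

*Step 3 (The algorithm follows the sequence).* We argue by induction on the iterations. As long as each bidder takes its home, the first cycle performs passes 0 and 1, and cycle $s\ge2$ performs pass $s$. This is because, from pass 1 on, each bidder displaces the other source with the same home.

All core sinks are assigned in pass 0, so (2) does not affect them. By (a), the switch does not interrupt passes $0,\dots,T$.

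By (M), all prices in the sequence are less than $(T+3)K\le W-K$. A source's profit at home thus stays above 2. By (b), its profit on a link of nominal weight zero is at most $\frac32$. These links can therefore be ignored. There are three kinds of turn to check.

*A turn not covered by the exceptions in Step 1.* By (M) and $K>14E$, the offer exceeds the current price of the home. Case 1 applies and gives the intended price.

*The turn of $e_i$, $1\le i\le k$, in pass $4q+2$.* By (10) and (11), the second term of the rule is the smaller, so the offer is $y^i_{2q+1}$. We have seen that this exceeds the current price $x^i_{2q+1}$ when $i=k$. For $i<k$, (8) gives

$$y^i_{2q+1}-x^i_{2q+1}=(\lambda_{i+1}-\lambda_i)+(\rho_{i+1}-\rho_{i-1})+(Q_{i+1}-P_i)\ \ge\ 0-2+17>0 .$$

Case 1 again gives the intended price.

*The turn of $e_i$, $1\le i\le k$, in pass $s=4q>0$.* By (9), the bidder is tight on $e_i$ and $g_k$, and its slack to $d_{i+1}$ is $\delta_i>0$. Both tight sinks are assigned. Case 2 applies, and the least index rule gives $\bar j=e_i$.

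The sinks $g_1,\dots,g_k$ are held by their even sources. Their prices were set to the offers of those sources earlier in this pass, and have since risen only together. Hence $g_{t-1}$ is tight for the holder of $g_t$ for every $t\ge2$, and the search reaches all $k$ holders.

The only other relevant link of these holders goes from the holder of $g_1$ to $d_1$. Since $d_1$ has already had its turn in this pass, that holder's offer is now at least $\Lambda_s+K-7E-1$. By (M), this exceeds the price of $g_1$ even after it rises by $\delta_i$.

The search therefore ends in a group rise of size $k+1$, which raises $e_i,g_1,\dots,g_k$ by exactly $\delta_i$. The bidder takes its home, as intended.

This completes the induction. There are $\lfloor T/4\rfloor$ passes of the last kind, each with $k$ group rises. Q.E.D.

The algorithm is unaffected by multiplying all weights by a positive constant. Divide Example 3 by $W$, and choose $T=\lfloor\min\{N/20,\ (80N\sigma)^{-1/2}\}\rfloor$. Propositions 1 and 4 then give the following.

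**Corollary:** Let $\tau=0.1N$, $N\ge80$ and $0<\sigma\le1/(1280N)$. There is a matrix with entries in $[0,1]$ such that, after any change of at most $\sigma$ in each entry, every run that follows the least index rule takes

$$\Omega\big(N^3\min\{N,\ (N\sigma)^{-1/2}\}\big)$$

operations. For $\sigma\le N^{-3}$ the number of operations is $\Theta(N^4)$.

Thus, under this rule, perturbations of size $o(1/N)$ do not restore the cubic bound.

## 6. Other Switching Rules

Proposition 1 shows that the bound $O(N^3)$ is correct if $\tau$ is bounded. Proposition 2 shows that, for unrestricted $R$, it is correct only then. Another remedy, which keeps a large threshold, is to switch also as soon as the total number of scans exceeds $N^2$.

An elementary example shows that no choice of switching time improves on the cubic bound.

**Example 4:** Let $a_{ij}=j$ for $i<N$, and let $a_{Nj}=0$ for all $j$.

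**Proposition 5:** On Example 4, every run makes at least $N^2/6-O(N)$ scans, whatever the iteration at which the switch is made.

**Proof:** Let $n$ be the number of assigned sources among $1,\dots,N-1$, and consider the part of the run in which $n\le N-4$. At least three sinks are then unassigned.

While these have price zero and all prices are nonnegative, they are tight for source $N$. So source $N$ augments whenever it bids, and obtains profit zero. It bids last in the first cycle, and hence (2) changes nothing. Prices therefore remain nonnegative, and are zero on unassigned sinks. Moreover, $n$ never decreases and grows by at most one per iteration.

Let $\mu=\max_j(j-p_j)$. Some sink $j\ge N-n-1$ is unassigned, so $\mu\ge N-n-1$. Each of the $n$ sinks held by sources other than $N$ satisfies $\mu=j-p_j\le j$, so $\mu\le N-n+1$ when $n\ge1$.

Consequently $\mu$ decreases strictly while the count goes from $n$ to $n+3$. Each of the $n$ sinks held by these sources at the start of this interval must have its price raised during it. An iteration of either method raises the prices of no more sinks than it scans sources. The interval thus contains at least $n$ scans. Summing over the multiples of three with $n\le N-7$ gives the result. Q.E.D.
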